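# THE INVERSE MULTI OPTIMAL VALUE PROBLEM ON TWO-WAY NETWORKS WITH FEW TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several uncapacitated minimum cost flow programs share a network and a non-negative price vector. The prices are to be chosen from a polyhedron so that the optimal values come as close as possible to given targets, in the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. We assume that every link can be used in both directions, each direction having its own price. Call a vertex a *terminal* if it has a supply or demand in some program, or is an end of an arc whose price is restricted beyond non-negativity. We show that the problem is fixed-parameter tractable in the number $t$ of terminals. The algorithm rests on a structure theorem: for any non-negative direction-dependent prices, all directed distances among $t$ terminals can be reproduced exactly by re-pricing a minor of the underlying undirected graph with $2^{O(t^{10}\log t)}$ vertices. If links are one-way, or if all prices have given lower bounds, the problem is NP-hard with three targets.

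**Keywords.** Inverse optimization, Bandwidth pricing, Shortest paths, Graph minors, Fixed-parameter tractability.

## 1. Introduction

An inverse optimal value problem asks for a cost vector under which a linear program has a prescribed optimal value. When an optimal solution is prescribed instead, the admissible cost vectors form a convex set and efficient methods are available [2]. Prescribing the value destroys this convexity. Ahmed and Guan [1] proved that the resulting problem is NP-hard, and gave conditions on the cost set, such as the existence of a least element, under which it reduces to convex programming.

Their motivation was the bandwidth pricing problem of Paleologo and Takriti [16]. A carrier observes traded prices between several pairs of cities. To exclude arbitrage, it must price its links so that the cheapest path between each pair costs the traded amount. Ahmed and Guan call this an inverse *multi* optimal value problem, and offer their analysis of one value as a first step towards it. Fekete *et al.* [6] had shown that matching prescribed distances is NP-complete, and had found polynomial cases for special patterns of pairs. Cui and Hochbaum [5] studied a version with penalties on price changes, and solved certain single-source cases. Recent algorithms treat related problems on trees [19]. We know of no earlier polynomial algorithm for an arbitrary fixed number of pairs on an arbitrary graph.

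In this paper we give such an algorithm for networks whose links are two-way, with a separate non-negative price in each direction. It allows any number of uncapacitated flow programs with supplies and demands at $t$ terminals, and arbitrary linear restrictions on the prices of arcs joining terminals. The other prices are free. The running time is a function of $t$ times a polynomial of fixed degree (Theorem 5.1).

The main work is to show that the directed distances among $t$ terminals can always be realized on a minor of the underlying graph whose size depends only on $t$ (Theorem 4.1). For symmetric prices, Krauthgamer, Nguyen and Zondiner [14] gave the bound $O(t^4)$. It holds because two consistently chosen shortest paths merge and part at most once. Directed shortest paths can cross any number of times, in opposite orders, so this argument gives no bound for them. Chen and Tan [4] obtained realizations of size $O(t^6)$ for planar digraphs with all terminals on one face, but these need not be minors of the given graph. Small minors are also known to preserve directed reachability [11]. To our knowledge, no bound in terms of $t$ was known for minors preserving directed distances in general graphs. Such bounds are not automatic: for multicommodity flows, exact sparsifiers of bounded size do not exist [13].

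## 2. Problem Statement, Notation, and Assumptions

Let $G=(V,E)$ be a simple undirected graph, whose edges we call links. Each link $\{u,v\}$ gives two arcs $(u,v)$ and $(v,u)$. Let $A$ be the node-arc incidence matrix, and let $b^1,\dots,b^m\in\mathbb Q^V$ each have sum zero. Put

$$Q_j(c):=\min_x\{c^Tx\mid Ax=b^j,\ x\ge0\},\qquad Q:=(Q_1,\dots,Q_m). \tag{1}$$

Given targets $z^\star\in\mathbb Q^m$, the inverse multi optimal value problem is

$$\min_c\{\|Q(c)-z^\star\|\mid c\in C\}. \tag{2}$$

Bandwidth pricing is the case in which each program sends one unit between two vertices. Our assumptions for problem (2) are the following.

- **(A1)** $G$ is connected, and both arcs of every link are available.
- **(A2)** $C=\{c\ge0\mid Bc\le q\}$ is non-empty and rational.
- **(A3)** The norm is $\ell_1$, $\ell_2$ or $\ell_\infty$.

The *terminals* form a set $T$ of $t\ge2$ vertices. It contains the support of every $b^j$, and both ends of every arc whose column in $B$ is non-zero.

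For the structural results, a *network* is any graph $G$ with a terminal set $T$ and arc prices $c$ in $[0,\infty]$. Its directed distance is $d_c$. A *$T$-minor* of $G$ is a graph $H$ whose vertices are disjoint connected subsets of $V$, called *branch sets*. Adjacent branch sets must be joined by a link of $G$. The terminals must lie in distinct branch sets, with which we identify them.

A *reduction* of $(G,c)$ is a $T$-minor $H$ with a map $\phi:V(H)\to V$, fixing the terminals, such that the prices

$$c'(u,v):=d_c(\phi(u),\phi(v))$$

satisfy $d_{c'}=d_c$ on $T\times T$. The inequality $d_{c'}\ge d_c$ always holds there, by the triangle inequality. This has two consequences. First, reductions compose. Second, to verify a reduction it suffices to find, for each terminal pair at finite distance, a walk between them in $H$ whose image under $\phi$ is a subsequence of a cheapest path.

## 3. Complexity

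We begin with the limits of tractability.

**Proposition 3.1.** *It is NP-hard to decide whether three shortest path targets on four vertices can be met exactly, in each of the following cases:*

(i) *all non-negative prices are allowed, but the network is an arbitrary digraph;*

(ii) *(A1) holds and $C=\{c\mid c\ge c^L\}$ for a given $c^L\ge0$.*

*Proof.* It is NP-hard to decide whether a digraph has vertex-disjoint paths from $s_1$ to $s_1'$ and from $s_2$ to $s_2'$ [7]. In undirected graphs the same is true if both paths must have length at most a given $\beta>0$ [15]. (Common ends in [15] can be split into two copies.)

In case (i) put $\beta=1$. In case (ii) let $c^L$ be the lengths. Add an arc, respectively a link of length zero, from $s_1$ to $s_2'$. Prescribe the value $\beta$ for $(s_1,s_1')$ and $(s_2,s_2')$, and $3\beta$ for $(s_1,s_2')$.

If the two paths exist, price each at a total of $\beta$, the new arc at $3\beta$, and all other arcs at $3\beta$ or more. This meets the targets. Conversely, if the targets are met, the two paths of cost $\beta$ are disjoint, since otherwise $d_c(s_1,s_2')\le2\beta$. Being disjoint, they avoid the added connection. □

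Under (A1) and with free prices, the same construction with $r$ pairs encodes the undirected $r$ disjoint paths problem, with $t=2r$. Thus (2) is NP-hard when $t$ is unbounded. Moreover, any algorithm for bounded $t$ must solve the disjoint paths problem of Robertson and Seymour [18].

## 4. Structural results

**Theorem 4.1.** *Every network with $t$ terminals has a reduction with at most $f(t)$ vertices, where $f$ is computable and $f(t)=2^{O(t^{10}\log t)}$.*

The proof has three parts. We show that a large network contains a long corridor in which the same paths meet again and again. We then prove a reversibility property of two families of disjoint paths. Finally, we use this property to shorten the corridor.

### Routes

Take a reduction with the fewest vertices and, subject to this, the fewest links. Rename it $(G,c)$. Since reductions compose, it has no smaller reduction, and our task is to bound $|V|$. Put $k=t^2$ and $\mu=4t+1$.

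Increase the finite prices by small generic positive amounts, so that cheapest paths become unique and remain cheapest for $c$. The *routes* are these paths for the at most $k$ ordered terminal pairs at finite distance, including the trivial ones. By uniqueness:

**(R)** If $u$ precedes $v$ on two routes, the routes coincide between $u$ and $v$.

Every link lies on a route, or it could be deleted. Every non-terminal has at least three neighbours, or it could be deleted or contracted into a neighbour. Hence every non-terminal lies on at least two routes.

**Lemma 4.1.** *There is a map $y:V\to\mathbb R^T$, injective on each route, with the following property. Write $|u-v|:=\|y(u)-y(v)\|_\infty$. If $v$ lies between $u$ and $w$ on a route, then $|u-v|+|v-w|\le2t|u-w|$.*

*Proof.* Let $\tilde d$ be the perturbed distance and let $Y$ exceed all its finite values. Put $y_s(v)=\min\{\tilde d(s,v),Y\}$. Along an arc of a route starting at $s$, the increment $\delta$ of $y$ satisfies $\delta_s>0$ and $\delta_r\le\delta_s$ for all $r\in T$. On the convex cone so defined, the linear function $\ell(\delta)=\delta_s+\sum_r(\delta_s-\delta_r)$ lies between $\|\delta\|_\infty$ and $2t\|\delta\|_\infty$. The claim follows by additivity of $\ell$. □

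Let $\mathbb B(x,r)=\{v\in V\mid |v-x|\le r\}$. By Lemma 4.1, a subpath of a route with both ends in $\mathbb B(x,r)$ stays in $\mathbb B(x,\mu r)$.

### Finding a Corridor

Let $L\ge2$ be an integer. A *corridor of length $L$* consists of at most $2k$ subpaths of routes, called *strands*, and a real *height* $h(v)$ for each vertex on a strand. Strands of different routes count as different, and strands of the same route share at most one vertex. One end of each strand is its *bottom*. On a strand, "before" and "after" refer to the order from the bottom. A vertex on a strand is *inner* if $0\le h(v)<L$. We require the following.

- **(C1)** Inner vertices exist, and none is a terminal. Every route through an inner vertex has a strand containing it.
- **(C2)** If $u,v$ lie on a strand and $h(v)\ge h(u)+1$, then $u$ is before $v$.
- **(C3)** If two strands share an inner vertex, they share a vertex with height in $[j,j+1)$ for each $j=0,\dots,L-1$.

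Put $n_1=5L+9$ and $n_2=2L^{2k^2+1}$. If $|v-x|>0$, the *scale* of $v$ at $x$ is $\lfloor\log_\mu|v-x|\rfloor$.

**Lemma 4.2.** *If at least $n_2$ different scales occur at some vertex $x$, there is a corridor of length $L$.*

*Proof.* Number the scales $1,2,\dots$ in increasing order. Let the rank of $v$ be the number of its scale, or $0$ if $|v-x|=0$. Split each route into two strands at a vertex $o$ nearest to $x$, and make $o$ the bottom of both. If $u$ is before $v$ on a strand, then

$$|u-x|\le|o-x|+2t|v-o|\le\mu|v-x|.$$

So the rank of $u$ exceeds that of $v$ by at most one.

For an interval $I$ of ranks, let $\Phi(I)$ consist of the terminals with rank in $I$ and the pairs of strands sharing a vertex with rank in $I$. Then $|\Phi(I)|\le2k^2$. Start with $I=\{1,\dots,n_2\}$ and divide it into $L$ equal intervals. If one of them has a smaller set $\Phi$, pass to it and repeat.

After at most $2k^2$ repetitions, all $L$ parts have the same set $\Phi$ as $I$, and each has $w\ge2$ ranks. This set contains no terminal, since a terminal has only one rank. The heights $h=(\text{rank}-\min I)/w$ satisfy (C1)–(C3). □

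We next assign *features* to vertices. A terminal has itself as a feature. A vertex on two routes $P,P'$ has the feature $\{P,P'\}$. It also has the feature $\{P,P'\}^*$ unless both routes enter it by the same arc. There are at most $k^2$ features, and every vertex has one. The features of a set are those of its vertices. From (R) in one direction, and by tracing back from $v$ in the other, we obtain:

**(F)** Let $u,v$ lie on $P$ and $P'$, with $u$ preceding $v$ on $P$. Then $u$ precedes $v$ on $P'$ if and only if no vertex other than $u$ on the $u$–$v$ subpath of $P$ has the feature $\{P,P'\}^*$.

**Lemma 4.3.** *Let $\mathbb B_j=\mathbb B(x_j,r_j)$, $j=1,\dots,n_1$, be contained in $\mathbb B(x,2R)$, with $|x_i-x_j|>\mu(r_i+r_j)$ for $i\ne j$. Suppose that each $\mathbb B_j$ has all the features of $\mathbb B(x,2\mu R)$. Then there is a corridor of length $L$.*

*Proof.* Let $F$ be the common set of features. The balls are disjoint, so $F$ contains no terminal. Its unstarred pairs form a non-empty graph on routes. Let $\mathcal P$ be a non-trivial component of this graph.

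Every route in $\mathcal P$ visits every $\mathbb B_j$. By Lemma 4.1, it visits no other ball between two visits to the same ball. Also, between any two visits to the balls it stays in $\mathbb B(x,2\mu R)$, where all features belong to $F$.

For $\{P,P'\}\in F$ choose $u_j\in\mathbb B_j$ on both routes, with the feature $\{P,P'\}^*$ if this belongs to $F$. By (F), the two routes visit the balls in opposite orders in the starred case, and in the same order otherwise. We can therefore renumber the balls so that every route in $\mathcal P$, read from a suitable end, visits them in the order $1,\dots,n_1$. In this reading, let $h_P(v)$ be the index of the last ball visited up to and including $v$. The strand of $P$ is the part with $3\le h_P\le n_1-2$.

Suppose that $v$ lies on this strand and on another route $P'$. Then $\{P,P'\}\in F$, so $P'\in\mathcal P$. With $j=h_P(v)$, the vertices $u_{j-2},u_{j-1},v,u_{j+1},u_{j+2}$ are read on $P$ in this order. By (F), $P'$ either preserves the order of both pairs $(u_{j-2},v)$ and $(v,u_{j+2})$, or reverses both. So $v$ lies between $u_{j-2}$ and $u_{j+2}$ on $P'$, and

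$$|h_{P'}(v)-h_P(v)|\le2.$$

Put $h(v)=(h_P(v)-5)/5$, using any one strand through $v$. The last inequality gives (C1) and (C2), and the vertices $u_j$ give (C3). □

**Proposition 4.1.** *If $G$ has no corridor of length $L$, then $|V|\le\Lambda^{k^2}$, where $\Lambda=2n_1n_2(12\mu^3)^t$. In particular, $|V|\le L^{O(k^4)}$.*

*Proof.* We prove by induction on $\nu$ that if $\mathbb B(x,2\mu R)$ has at most $\nu$ features, then $|\mathbb B(x,R)|\le\Lambda^\nu$. The case $\nu=0$ is vacuous, and large $R$ gives the proposition.

Call $\mathbb B(v,r)$ *full* if $v\in\mathbb B(x,R)$, $r\le R$, and it has all the features of $\mathbb B(x,2\mu R)$. Choose full balls greedily, each of least radius subject to the separation condition of Lemma 4.3. By that lemma, fewer than $n_1$ are chosen. Let $Z$ consist of their centres and $x$, and put $\delta(v)=\min_{z\in Z}|v-z|$. Every full ball $\mathbb B(v,r)$ satisfies $\delta(v)\le2\mu r$. Otherwise it would still have been eligible when the process stopped or moved to a radius above $r$.

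Let $v\in\mathbb B(x,R)$ have $\delta(v)>0$. Then $\mathbb B(v,\delta(v)/(3\mu))$ is not full, so it has fewer than $\nu$ features. By induction,

$$|\mathbb B(v,\delta(v)/(6\mu^2))|\le\Lambda^{\nu-1}.$$

Group these vertices by a nearest point of $Z$ and their scale at that point. By Lemma 4.2 there are at most $n_1n_2$ groups. A group with $\delta\in[s,\mu s)$ is covered by $(12\mu^3)^t$ cubes of side $s/(6\mu^2)$, each containing at most $\Lambda^{\nu-1}$ of its members.

At most $n_1k$ vertices have $\delta=0$, since $y$ is injective on each route. The total is at most $\Lambda^\nu$. □

### Reversing a Move

This subsection is independent of the network. Fix *hosts* $1,\dots,p$ and a set of *guests*, each guest $a$ having a list $N(a)$ of hosts. A *seating* is an injective map $M$ from guests to hosts with $M(a)\in N(a)$. A *state* is a pair $\sigma=(\pi,M)$ of a permutation and a seating. It places host $i$ at position $\sigma(i)=\pi(i)$, and guest $a$ at position $\sigma(a)=\pi(M(a))$.

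A *room* is a multigraph $K$ with $p$ disjoint paths, called *rails*. Rail $i$ runs from a *left door* $l_i$ to a *right door* $r_i$, and is *trivial* if $l_i=r_i$. Let $K^+$ be $K$ with new pendant vertices $l_i^+$ at $l_i$ and $r_i^+$ at $r_i$.

A *step* from $\sigma$ to $\sigma'$ consists of $2p$ disjoint connected sets $U_i\ni l_i^+$ and $U_i'\ni r_i^+$ in $K^+$, with an edge between $U_{\sigma(x)}$ and $U'_{\sigma'(x)}$ for every host or guest $x$. The rails give a step from every state to itself.

**Proposition 4.2.** *Let $M'$ and $M$ be seatings. Suppose that $K$ contains vertex-disjoint walks from $l_{M'(a)}$ to $r_{M(a)}$, one for each guest $a$, and that the walk of $a$ meets only rails in $N(a)$. Then some sequence of steps in $K$ leads from $(\mathrm{id},M)$ to $(\mathrm{id},M')$.*

The walks lead from $M'$ to $M$. The proposition says that this change can be undone by passing repeatedly through the same room in the same direction. Its proof uses a parity argument modelled on the mountain climbing theorem [10]. Moving tokens along disjoint paths is an idea used in [8]. Small minors carrying two path families, without lists or prescribed pairings, are constructed in [3].

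A *switch* of $K$ is a set $\Gamma$ of pairs $(i,j)$, including all pairs $(i,i)$, for which $K^+$ has $2p$ disjoint connected sets $U_i,U_i'$ as follows. Each $U_i$ contains one of $l_1^+,\dots,l_p^+$, not necessarily $l_i^+$. Each $U_i'$ contains $r_i^+$. An edge joins $U_i$ to $U_j'$ whenever $(i,j)\in\Gamma$.

A set $\mathcal S$ of seatings is *closed* for $K$ if the following hold for every switch $\Gamma$ and all seatings $M_1,M_2$.

- **(S1)** If $(M_1(a),M_2(a))\in\Gamma$ for all $a$ and $M_1\in\mathcal S$, then $M_2\in\mathcal S$.
- **(S2)** If $M_2=\rho M_1$ for a permutation $\rho$ with all $(i,\rho(i))\in\Gamma$, and $M_2\in\mathcal S$, then $M_1\in\mathcal S$.

**Lemma 4.4.** *Let $\mathcal S$ be closed for $K$. Let $W_a$ be disjoint vertex sets, one for each guest, with $W_a$ meeting only rails in $N(a)$. Let $E_a$ be a set of edges with ends in $W_a$ whose boundary modulo 2 is*

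$$\partial E_a=\sum_{i\in I_a}l_i+\sum_{i\in J_a}r_i,$$

*where all the doors listed belong to $W_a$. Then*

$$\Big|\mathcal S\cap\prod_aI_a\Big|\equiv\Big|\mathcal S\cap\prod_aJ_a\Big|\pmod2.$$

*Proof.* Every member of either product is a seating. We use induction on the number of edges. Each operation below deletes or contracts edges, and may renumber the left doors. Every switch of the new room is therefore a switch of the old one, so $\mathcal S$ remains closed. The sets $J_a$ never change. Delete all loops, and apply the first case that holds.

*Case 1: an edge of $E_a$ joins two left doors $l_i$ and $l_j$.* Take $U_i=\{l_i^+,l_i\}$, and let each other set $U$ be its own pendant vertex. Let the sets $U'$ be the remainders of the extended rails. This gives a switch containing $(i,j)$. By symmetry there is one containing $(j,i)$.

Fix the seats of all other guests $b$ within their sets $I_b$. By (S1), seating $a$ at $i$ gives a member of $\mathcal S$ exactly when seating it at $j$ does. So we may delete the edge and replace $I_a$ by $I_a\triangle\{i,j\}$ without changing the parity.

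*Case 2: an edge of $E_a$ joins a left door to a vertex on no rail.* Contract it.

*Case 3: a non-trivial rail $i$ has no edge of any $E_a$ at $l_i$.* Then $i$ lies in no $I_a$. Remove $l_i$ from the set $W_a$ containing it, if there is one, and contract the first edge of the rail.

*Case 4: some rail is non-trivial.* For each non-trivial rail $i$, choose an edge $l_iv_i$ in some $E_a$. The vertex $v_i$ lies on a rail $\rho(i)$ and is not its left door, so that rail is also non-trivial. Hence $\rho$ has a cycle. Redefine $\rho$ to be the identity outside this cycle.

The sets $U_i=\{l_i^+,l_i\}$ and the remainders of the extended rails give a switch containing all pairs $(i,\rho(i))$. If $i\in I_a$ is on the cycle, then $v_i\in W_a$, and so $\rho(i)\in N(a)$. Thus $\rho M_1$ is a seating for each $M_1\in\prod_aI_a$. By (S1) and (S2), it belongs to $\mathcal S$ exactly when $M_1$ does.

Contract the disjoint edges $l_iv_i$ for $i$ on the cycle. Let rail $\rho(i)$ now start at the merged vertex, and replace each $I_a$ by $\rho(I_a)$. The hypotheses and both counts are preserved.

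If no case holds, all rails are trivial and no edge of any $E_a$ meets a door. Then $I_a=J_a$ for every $a$. □

*Proof of Proposition 4.2.* Let $\Sigma$ be the set of states reachable from $(\mathrm{id},M)$, and put $\mathcal S=\{M_1\mid(\mathrm{id},M_1)\in\Sigma\}$. We show that $\mathcal S$ is closed.

Call a permutation $g$ *linkable* if $K^+$ has disjoint paths from $l_i^+$ to $r_{g(i)}^+$ for all $i$. These paths give a step from $(\pi,M_1)$ to $(g\pi,M_1)$. So $\Sigma$ is invariant under $g$, and also under $g^{-1}$, which is a power of $g$.

Consider a switch with $l_i^+\in U_{g(i)}$. Then $g$ is linkable. In any state with permutation $g^{-1}$, host $i$ starts in $U_i$. Under the hypothesis of (S1), the switch therefore gives a step from $(g^{-1},M_1)\in\Sigma$ to $(\mathrm{id},M_2)$.

Under the hypothesis of (S2), $\rho g$ is also linkable, so $\Sigma$ is invariant under $\rho^{-1}$. Start from $(g^{-1},M_2)\in\Sigma$. Move host $i$ from $U_i$ to $U'_{\rho(i)}$, and guest $a$ from $U_{M_2(a)}$ to $U'_{M_2(a)}$. The resulting state is $(\rho,M_1)$, and hence $(\mathrm{id},M_1)\in\Sigma$.

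Now apply Lemma 4.4. Let $W_a$ be the vertex set of the walk of $a$, and $E_a$ the set of edges it uses an odd number of times. Then $I_a=\{M'(a)\}$ and $J_a=\{M(a)\}$. Since $M\in\mathcal S$, we obtain $M'\in\mathcal S$. □

### Shortening a Corridor

Put $n_0=((2k)!)^2$, $\omega=12k+21$ and $L=n_0(2n_0+2)\omega+4$.

**Proposition 4.3.** *The minimal network $G$ has no corridor of length $L$.*

*Proof.* Suppose it has one. We construct a smaller reduction in four steps.

*Step 1: hosts and guests.* A strand is *rising* if its route traverses it from the bottom, and *falling* otherwise. Every inner vertex lies on two strands. So by (C3), a strand with an inner vertex has vertices in all $L$ unit intervals of heights.

If two strands of the same direction share an inner vertex, they meet in both the first and the last unit interval. By (R) and (C2), they then share a subpath whose interior contains all their vertices with heights in $[2,L-2)$.

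Subtract 2 from all heights. From now on, "inner" means $0\le h<L-4$. Discard the strands without inner vertices. Properties (C1)–(C3) persist, and no inner vertex is an end of a strand. Strands of the same direction that share an inner vertex have the same inner vertices, in the same order, with the same incident links. Group such strands into classes, and represent each class by one strand, called a *track*. An inner vertex has at least three neighbours, so it lies on exactly one rising track and one falling track.

Join two tracks when they share an inner vertex. This gives a bipartite graph. Let the *hosts* be a maximum independent set and the *guests* the remaining tracks. Let $N(a)$ be the set of hosts adjacent to $a$. By König's theorem the guests can be matched into the hosts. Thus

$$|N(S)|\ge|S|\quad\text{for every set }S\text{ of guests}. \tag{3}$$

*Step 2: entries and exits.* An *entry* consists of a seating $M$ and a *mark* $u_i$ on each host, with two properties:

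- each guest $a$ passes through $u_a:=u_{M(a)}$;
- no inner vertex at or before $u_a$ on a guest $a$ lies after $u_i$ on a host $i$.

An *exit* is defined in the same way, with "before" and "after" exchanged.

We claim that, for each integer $\alpha$ with $[\alpha-1,\alpha+6k+1]\subseteq[0,L-4]$, there is an entry whose marks have heights in the interior of this interval. By symmetry there is also such an exit. We use the proposal algorithm of Gale and Shapley [9]; compare Pym's linkage theorem [17].

Initially mark on each host a vertex with height in $[\alpha,\alpha+1]$, and place each guest, unseated, at the bottom of its track. While some guest is unseated, advance it until it reaches a vertex lying on a host after that host's mark. Move the mark there and seat the guest there, unseating any previous occupant of the host. Marks only move forward, so no vertex that a guest has passed lies after a mark. By (C2), all marks have height above $\alpha-1$.

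Suppose that some guest reaches height $\alpha+6k+1$ or more, and stop at the first such moment, before seating it. There are fewer than $2k$ other guests. So one of the $2k$ intervals $[\beta,\beta+3)$ partitioning $[\alpha+1,\alpha+6k+1)$ contains the current height of no guest. Let $S$ be the set of guests above that interval.

For $a\in S$ and $i\in N(a)$, the two tracks share a vertex $v$ with height in $[\beta+1,\beta+2]$. By (C2), $a$ has passed $v$, and $v$ is after the initial mark of $i$. Hence $i$ seats a guest at or after $v$. That guest has height above $\beta$, so it belongs to $S$. The hosts in $N(S)$ thus seat distinct members of $S$, none of them the moving guest. This contradicts (3), so the process ends with the required entry.

*Step 3: rooms.* Divide $[0,L-4]$ into *windows* of length $\omega$. In each window choose the following, in order of increasing height:

1. a vertex $l_i$ on each host;
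2. an exit, with seating $M'$ and marks $u_i'$;
3. an entry, with seating $M$ and marks $u_i$;
4. a vertex $r_i$ on each host.

The value of $\omega$ allows gaps of at least 3 between these four groups and at both ends of the window.

Divide the tracks into two *systems*: rising hosts with falling guests, and falling hosts with rising guests. For each window and system, form a room from the hosts between $l_i$ and $r_i$ and the guests between $u_a'$ and $u_a$. The next vertices along the hosts serve as $l_i^+$ and $r_i^+$. By (C2) and (C3), $K^+$ is a subgraph of $G$ with heights strictly inside the window. It is disjoint from the hosts of the other system, and from the remaining parts of its own hosts.

Guest $a$ has a walk in this room. It follows rail $M'(a)$ from the left door to $u_a'$, then its own track to $u_a$, then rail $M(a)$ to the right door. These walks are disjoint by the entry and exit properties. So Proposition 4.2 applies to every room.

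There are at most $n_0$ pairs $(M,M')$. Choose $2n_0+2$ windows with the same pair, and number them $0,\dots,2n_0+1$ by height.

For the first system, let $\Sigma_j$ be the set of states reachable from $(\mathrm{id},M)$ by one step in each of the windows $1,\dots,j$. Then $\Sigma_j\subseteq\Sigma_{j+1}$. If equality holds, $\Sigma_j$ is closed under the steps of room $j+1$, and so contains $(\mathrm{id},M')$ by Proposition 4.2. There are at most $n_0$ states, so $(\mathrm{id},M')\in\Sigma_{n_0}$.

Fix such a sequence of steps in windows $1,\dots,n_0$. Do the same for the second system in windows $n_0+1,\dots,2n_0$. In each window, the idle system keeps its state by a step along its rails. The sets used by the two systems are then disjoint.

*Step 4: the smaller minor.* From now on, $u_i$ denotes the entry mark in window $0$, and $u_i'$ the exit mark in window $2n_0+1$.

For $0\le j\le2n_0$ and each host track $i$, define a branch set $X_{j,i}$. It consists of $U_i'$ from window $j$, $U_i$ from window $j+1$, and the part of track $i$ joining their pendant vertices. For $j=0$ the first set and its pendant vertex are replaced by $u_i$. For $j=2n_0$ the second set and its pendant vertex are replaced by $u_i'$. These branch sets are connected and disjoint.

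After $j$ steps, position $i$ holds one host and at most one guest, which is adjacent to that host. Put $\phi(X_{0,i})=u_i$ and $\phi(X_{2n_0,i})=u_i'$. For the other $j$, let $\phi(X_{j,i})$ be a vertex on the tracks of these occupants, with height within 1 of the top of window $j$. Such a vertex exists by (C3).

From each route, remove the part of each strand strictly between the entry mark and the exit mark of its track. Call a vertex *kept* if it remains on some route. All terminals are kept.

We check that the marks are the only kept vertices in the sets $X_{j,i}$. Any other vertex $v$ of these sets is inner, and is of one of two kinds.

- Its height lies in one of the windows $1,\dots,2n_0$. Then by (C2) it was removed from every strand through it.
- It lies on a host $i$ strictly between $u_i$ and $u_i'$. Then it was removed from the strands of that host. By the entry and exit properties, it was also removed from the strands of the guest through it.

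By (C1), $v$ is not kept.

Let $H$ have the branch sets $X_{j,i}$ and a singleton for every other kept vertex, with all links that $G$ provides between them. Let $\phi$ fix the singletons. Replace each removed part of a route by the sets $X_{j,i}$ that its host or guest occupies for $j=0,\dots,2n_0$, in reverse order if the strand is falling. Consecutive sets are adjacent by the definition of a step. Their images under $\phi$ lie on the original strand, and by (C2) they occur in the correct order.

Every route thus becomes a walk in $H$ whose image is a subsequence of that route. So $(H,\phi)$ is a reduction. It has fewer vertices than $G$, because $X_{0,i}$ has more than one vertex. This contradicts minimality. □

*Proof of Theorem 4.1.* We have $L=2^{O(k\log k)}$. Propositions 4.1 and 4.3 give $|V|\le\Lambda^{k^2}=2^{O(k^5\log k)}$, and $k=t^2$. □

## 5. Solving the polyhedral case

We now solve (2) under (A1)–(A3). We use the rooted minor algorithm of Robertson and Seymour [18]; see also [12]. It decides whether a given graph $H$ containing $T$ is a $T$-minor of $G$, and finds branch sets if so. Its running time is a computable function of $|V(H)|$ times a fixed polynomial in $|V|$.

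### The Solution Strategy

Let $G_0$ be $G$ without the links joining two terminals, and let $c_T$ be the vector of prices on those links. The system $Bc\le q$ involves only $c_T$.

For a graph $H$ containing $T$, let $\mathcal D(H)$ be the set of terminal distance matrices produced by finite non-negative prices. Let $\mathcal H$ be the family of $T$-minors of $G_0$, up to isomorphism fixing $T$, that have at most $f(t)$ vertices and connect the same terminal pairs as $G_0$.

**Lemma 5.1.** $\mathcal D(G_0)=\bigcup_{H\in\mathcal H}\mathcal D(H)$.

*Proof.* Theorem 4.1 gives the inclusion from left to right. Here a link of the reduction with an infinite price has both prices infinite, and can be deleted.

Conversely, take prices on $H\in\mathcal H$. Price all arcs inside branch sets at zero. Copy the prices of each link of $H$ to one corresponding link of $G_0$. Give every other arc a price exceeding all finite terminal distances in $H$. The terminal distances are then those of $H$. □

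Form an auxiliary digraph on $T$. It has the arcs priced by $c_T$, and an arc of cost $D_{uv}$ for each ordered pair of distinct terminals connected in $G_0$. Let $\hat Q_j(D,c_T)$ be the minimum cost of meeting $b^j$ in this digraph. If $D$ is the terminal distance matrix of $G_0$ under $c$, decomposing flows into paths gives

$$Q_j(c)=\hat Q_j(D,c_T).$$

The auxiliary digraph has at most $2t^2$ arcs. Cut the non-negative orthant of its cost space by all hyperplanes through the origin whose normals have entries in $\{0,\pm1\}$. Call the closed full-dimensional pieces *cells*. Their number is bounded by a function of $t$.

Reduced costs in a network program have coefficients in $\{0,\pm1\}$. So a primal and dual feasible basis at an interior point of a cell remains optimal throughout the cell. Each $\hat Q_j$ is therefore linear on each cell, and one linear program finds its coefficients.

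Fix $H\in\mathcal H$, a path $P_{uv}$ in $H$ for each connected ordered terminal pair, and a cell $\Omega$. Consider

$$
\begin{array}{ll}
\min\limits_{c',\,D,\,c_T} & \|\hat Q(D,c_T)-z^\star\|\\
\text{s.t.} & D_{uv}=c'(P_{uv})\le c'(P)\quad\text{for all such pairs and all } u\text{–}v \text{ paths } P \text{ in } H,\\
& c'\ge0,\quad (D,c_T)\in\Omega,\quad Bc_T\le q,
\end{array} \tag{4}
$$

where $B$ is restricted to the columns of $c_T$. By (A3), this is a linear program or, after squaring the objective, a convex quadratic program.

**Algorithm 1.** Solution strategy for problem (2)

```
compute the family ℋ, with branch sets, by rooted minor tests.
for each H in ℋ, each choice of paths P_uv, and each cell Ω do
    solve (4).
end for
take a solution of least objective value.
transfer its prices c' to G_0 as in Lemma 5.1.
return these prices together with c_T.
```

**Theorem 5.1.** *Under (A1)–(A3), problem (2) has an optimal solution. Algorithm 1 finds one in time $g(t)\,n^{O(1)}$, where $n$ is the binary input length, $t$ is the number of terminals, $g$ is computable, and the exponent is an absolute constant.*

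*Proof.* By Lemma 5.1, every $c\in C$ gives a feasible point of one of the programs (4) with the same objective value. Conversely, every feasible point of such a program gives a vector $c\in C$ with that value. There are finitely many programs, and each feasible one attains its minimum. This proves existence and correctness.

The number of minor tests, the size of each $H$, the number of programs, and the number of path and cell constraints are all bounded by computable functions of $t$. Linear and convex quadratic programs are solvable in polynomial time. This gives the time bound. □

### Remarks on the Strategy

The algorithm also applies when the two prices on every link must be equal. A reduction of a symmetric network is symmetric, and so is the transfer in Lemma 5.1. For that case the $O(t^4)$ bound of [14] can replace Theorem 4.1.

The function $g$ is very large, and we do not claim that Algorithm 1 is practical. We leave open whether $f$ can be made polynomial for direction-dependent prices.
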